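# Some Calls are Free: Dominating Random Search on Black-Box Functions with Unknown Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer that knows the Lipschitz constant can match Pure Random Search (PRS) on every admissible function and beat it exponentially on well-behaved ones. We determine how much of this survives when the constant is unknown. If the comparison is made in expected regret, only constant-factor gains survive. The answer changes for the *rank* of the returned point, the fraction of the domain that beats it. We construct an adaptive algorithm whose expected rank after $n$ calls is at most that of PRS on every measurable function. Its regret is $\exp(-\Omega(n^{1/3}))$ on Lipschitz functions with a well-conditioned global peak, and the exponent $1/3$ is optimal. More generally, if the expected rank may exceed that of PRS by a factor $1+\eta$, the optimal regret is $\exp(-\Theta(n^{1/3}+n/\ln^2(1/\eta)))$. Finally, after a validation test, an arbitrary optimizer can be given a small fraction $\phi$ of the budget at the price $\eta=\exp(-(1+o(1))\sqrt{2/\phi})$. The constant $2$ is sharp, whereas the usual budget split pays $\eta\approx\phi$.

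## 1 Introduction

Global optimization seeks the maximum of a non-convex function that is available only through costly evaluations. Its reference method is Pure Random Search (PRS), which evaluates independent uniform points. Whatever the function, the best of $n$ such points is beaten on average by a fraction $1/(n+1)$ of the domain. Adaptive methods concentrate their calls where the function looks promising. They can be exponentially faster, but they can also be misled.

Lipschitz optimization removes this risk when the Lipschitz constant $k$ is known. LIPO (Malherbe and Vayatis, 2017) rejects only points that cannot be maximizers, and so it dominates PRS. The ECP algorithm of Fourati et al. (2025) replaces the unknown $k$ by a growing slope $\varepsilon_t$, and aims to keep this property while avoiding unpromising calls. Its comparison with PRS (their Proposition 6), however, starts only at the unknown time when $\varepsilon_t$ reaches $k$. It does not cover the earlier calls, whose selectivity motivates the method. This leaves a basic question: *without knowing $k$, how adaptive can an optimizer be if it must never lose to PRS?*

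We answer this question. Our contributions are as follows.

(1) We introduce *Validate, Probe, Exploit* (VPE), which tests ECP's acceptance region on held-out evaluations before handing calls to an arbitrary optimizer. It can hand over $(2-o(1))n/\ln^2(1/\eta)$ calls while staying within a factor $1+\eta$ of PRS in expected rank on every function (Theorem 1).

(2) We give a variant that loses nothing. It dominates PRS on every measurable function, in expected rank and in a wide range of moments of the rank (Theorem 2).

(3) We prove a lower bound for all algorithms (Theorem 3). It shows that the constant $2$ is sharp (Corollary 1), and it determines the optimal regret for every $\eta\in[0,1/4]$ (Theorem 4).

## 2 Related Works

PRS goes back to Brooks (1958). Stratified sampling stochastically dominates it on every function (Zhigljavsky and Žilinskas, 2008; Goldstein et al., 2011). Such designs are non-adaptive and hit a set of volume $v$ with probability at most $nv$, so they gain only constant factors.

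Adaptive methods are known to dominate PRS on a class specified in advance, such as a ranking structure or a Lipschitz ball (Malherbe and Vayatis, 2016, 2017). The closest result for unknown $k$ is that of Fourati et al. (2025) described above. ECPv2 (Fourati et al., 2026) reduces the computational cost of their method.

DIRECT (Jones et al., 1993), SOO (Munos, 2011) and SequOOL (Bartlett et al., 2019) need no smoothness constant. The last two have fast rates, but none of the three is guaranteed to match PRS on each function. AdaLIPO (Malherbe and Vayatis, 2017) and $\epsilon$-greedy expected improvement (Bull, 2011) reserve part of the budget for uniform calls. If $m$ calls are diverted from uniform sampling, this split guarantees expected rank $1/(n-m+1)$. A factor $1+\eta$ therefore buys only about $\eta n$ adaptive calls.

No-free-lunch theorems (Wolpert and Macready, 1997) compare algorithms on average over functions. Their exact form typically fails in the continuum (Auger and Teytaud, 2010; Alabert et al., 2015), but this does not produce an algorithm that dominates on each function. Questions similar to ours have been studied in online prediction (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011) and best-arm identification (Imbens et al., 2025). Our lower bounds quantify the classical hidden-spike argument (Stephens and Baritompa, 1998).

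## 3 Problem Statement

Let $\mathcal X=[0,1]^d$ with Lebesgue measure $\mu$ and Euclidean norm $\|\cdot\|$. Let $\mathrm{Lip}(k)$ be the set of $k$-Lipschitz functions on $\mathcal X$. A possibly randomized algorithm $A$ knows its budget $n$ and evaluates $f$ at adaptively chosen points $x_1,\dots,x_n$. With $f^\star=\max f$, its regret is
$$\mathcal R_{A,f}(n)=f^\star-\max_{i\le n}f(x_i).$$
We first show that competing with PRS in regret leaves no room for adaptivity.

**Proposition 1 (No Free Lunch for Regret).** *Let $F\ge1$, and suppose that $\mathbb E\mathcal R_{A,f}(n)\le F\,\mathbb E\mathcal R_{\mathrm{PRS},f}(n)$ for all Lipschitz $f$. Then, on every Lipschitz $f$ and for every closed $S\subseteq\mathcal X$, the probability that $A$ makes a call in $S$ is at most $eFn\mu(S)$.*

In particular, this applies to any algorithm that stochastically dominates PRS on all Lipschitz functions. We therefore compare expected ranks, a scale-free criterion familiar from optimal selection (Chow et al., 1964). Each call carries an independent uniform mark $\xi_i\in[0,1]$. Among calls of equal value, the one with the smaller mark is called better.

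**Definition 1 (Rank).** For measurable $f$, the rank of call $i$ is
$$r_i=\mu\{f>f(x_i)\}+\xi_i\,\mu\{f=f(x_i)\}.$$
The rank attained by $A$ is $L_{A,f}=\min_{i\le n}r_i$.

A uniform call has a uniform rank, so $\mathbb EL_{\mathrm{PRS},f}=1/(n+1)$ for every $f$.

**Definition 2 (Safety).** An algorithm is *$\eta$-safe* if $\mathbb EL_{A,f}\le(1+\eta)/(n+1)$ for every measurable $f$.

We measure speed on the following class.

**Definition 3 (Peak).** For $\kappa\ge1$, the function $f$ has a *$\kappa$-peak* at $x^\star$ if $f(x)>f(x')$ whenever $\kappa\|x-x^\star\|<\|x'-x^\star\|$.

Suppose that a continuous $f$ has a unique maximizer, near which $f^\star-f(x)$ is comparable to a power of $\|x-x^\star\|$. Then $f$ has a $\kappa$-peak for some $\kappa$, however many local maxima it has.

## 4 Validate, Probe, Exploit (VPE)

VPE starts with a uniform *pilot* sample and holds out its $K$ best points. The other pilot points are *retained*, and the best of them is the *pivot*. A region computed from the retained points is trusted only if it contains all the held-out points.

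> **Algorithm 1: VPE**
>
> **Input:** $n$, $h>0$, $\sigma\in(0,1/20]$, and any optimizer $H$ making $m$ calls.
>
> Set $K=\lceil16h/\sigma^2\rceil$, $u=\sigma^3/(4h^2)$, $p=\lceil\sigma n/h^2\rceil$ and $N=n-p-m$.
>
> 1. Evaluate $N$ uniform points and hold out the $K$ best.
> 2. From the retained evaluations alone, compute a region $U$ with $\mu(U)=u$.
> 3. If $U$ contains all held-out points (*validation*), evaluate $p$ uniform points of $U$ (*probes*) and run $H$.
> 4. Otherwise, evaluate $p+m$ uniform points of $\mathcal X$.
> 5. Return the best call.

Any measurable rule may be used in line 2. A natural one is ECP's acceptance rule, with the slope increased until the region has volume $u$.

**Definition 4 (Volume-Tuned Acceptance Region).** With $i,j$ ranging over the retained points, let
$$\mathcal A_\varepsilon=\Big\{x\in\mathcal X:\ \min_i\big(f(x_i)+\varepsilon\|x-x_i\|\big)\ge\max_jf(x_j)\Big\}$$
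and $\hat\varepsilon=\inf\{\varepsilon\ge0:\mu(\mathcal A_\varepsilon)\ge u\}$. Take $U$ of volume $u$ with $\bigcup_{\varepsilon<\hat\varepsilon}\mathcal A_\varepsilon\subseteq U\subseteq\mathcal A_{\hat\varepsilon}$.

Exact dominance needs more symmetry. Put $g=2^d+1$ and $c=10^{-9}/g$, and define two grids.

- Let $Q$ be the largest power of two with $M:=Q^d\le e^h$. The *cells* are the $M$ grid cubes of side $1/Q$.
- Let $B$ be the smallest power of two with $u:=(2/B)^d\le c^2/h^2$. The *blocks* are the cubes of side $2/B$, taken modulo $1$, with corners in $\mathbb Z^d/B$.

The blocks form $2^d$ partitions of $\mathcal X$. For large $h$, each block is a union of cells.

**Definition 5 (Local Search).** A local search observes only the order of the pivot, the probes and its own earlier calls. Every call worse than the pivot is reported as tied with the pivot. The starting cell is that of the best probe, or of the first probe if all are tied. From the observed order and its own randomness, the search chooses an offset in $\mathbb Z^d/Q$. Its next call is uniform in the starting cell translated by this offset modulo $1$.

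> **Algorithm 2: VPE₀**
>
> **Input:** $n$, $h>0$, and any local search $H$ making $m$ calls.
>
> Set $K=\lceil4h\rceil$, $p=\lceil cn/h^2\rceil$ and $N=n-2-2^d(p+m)$.
>
> 1. Choose two *distinct* cells uniformly at random, and evaluate a uniform point in each.
> 2. Evaluate a pilot of $N$ uniform points and hold out the $K$ best.
> 3. Treat the $2^d$ partitions independently. If one block $U$ of the partition contains all held-out points, evaluate $p$ probes in $U$ and run $H$. Otherwise, evaluate $p+m$ uniform points of $\mathcal X$.
> 4. Return the best call.

## 5 Theoretical Analysis

We first show that validation succeeds on regular functions. We then study safety and regret. All proofs are in Appendix A.

### 5.1 Acceptance Region Analysis

**Proposition 2 (Likely Validation).** *Run VPE with the region of Definition 4 on $f\in\mathrm{Lip}(k)$. Let $j\ge1$ be an integer with $N\ge2Kj^d$ and $\mu\{f\ge f^\star-3k\sqrt d/j\}<u$. Then $U$ is validated with probability at least $1-j^de^{-N/(8j^d)}$.*

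Fix $\sigma$ and suppose that $N\ge n/2$. For fixed $h$, validation has probability tending to one on every Lipschitz function whose maximizers form a null set. For $h=O(\ln n)$, the same holds whenever $\mu\{f\ge f^\star-z\}=O(z^a)$ for some $a>0$.

### 5.2 Safety Analysis

**Theorem 1 (Safety of VPE).** *For each $\sigma\in(0,1/20]$ there is $h_0(\sigma)$, independent of $d$, with the following property. If*
$$h_0\le h\le\sqrt{\sigma n}\qquad\text{and}\qquad m\le(2-18\sigma)\,n/h^2,$$
*then VPE is $e^{-h}$-safe, for every optimizer $H$ and every rule in line 2.*

The intuition is as follows. Suppose that a set of volume $b/n$ outside $U$ beats everything in $U$. Validation requires the pilot to miss this set, which has probability about $e^{-b}$. On that event, diverting $m$ calls costs about $m(b/n)^2/2$ in rank, while the probes gain about $1/n$. The exchange is profitable unless $b>\sqrt{2n/m}$.

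The remaining loss is exponentially small. In VPE₀, the two calls of line 1 gain enough to pay for it.

**Theorem 2 (VPE₀ Dominates PRS).** *Let $n\ge n_0(d)$, $\ln n\le h\le n^{1/3}$ and $m\le cn/h^2$. For every local search, every measurable $f$ and every $\alpha\in[1/n,h]$,*
$$\mathbb E\big[L_{\mathrm{VPE}_0,f}^{\alpha}\big]\le\mathbb E\big[L_{\mathrm{PRS},f}^{\alpha}\big].$$
*In particular, VPE₀ is $0$-safe.*

**Remark 1.** The regret of a call can be a power of its rank. This happens for $-\|x\|_\infty^a$ and for all its measure-preserving rearrangements, with $\alpha=a/d$. On all these functions, Theorem 2 also gives dominance in expected regret for large $n$.

The scale $n/h^2$ cannot be exceeded, even if safety is required only on Lipschitz functions.

**Theorem 3 (Lower Bound).** *Suppose that $\mathbb EL_{A,f}\le(1+\eta)/(n+1)$ for all Lipschitz $f$. Fix a Lipschitz $f$ and a closed set $S$ of volume $v<1$. Let $Z$ be the number of calls that $A$ makes in $S$ when run on $f$, and put $\zeta=(\eta+v)/(1-v)$. Then, for every $b>0$,*
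$$\mathbb EZ\le\frac{2(n+1)}{b^2}\big(1+\zeta e^b\big).$$
*In particular, $\mathbb EZ\le4(n+1)/\ln^2(1/\zeta)$ when $0<\zeta<1$.*

A *wrapper* turns each optimizer $H$ with $\lfloor\phi n\rfloor$ calls into an algorithm with $n$ calls, which may or may not run $H$.

**Corollary 1 (Price of Adaptivity).** *Let $n\to\infty$ and then $\phi\to0$.*

*(a) Some wrapper is $\exp(-(1-o(1))\sqrt{2/\phi})$-safe for all $H$, and runs $H$ with probability tending to one on every Lipschitz function whose maximizers form a null set.*

*(b) Suppose that, for all $H$, a wrapper is $\eta$-safe and runs $H$ with probability tending to one on even one Lipschitz function. Then $\eta\ge\exp(-(1+o(1))\sqrt{2/\phi})$.*

### 5.3 Regret Analysis

In Theorems 1 and 2, the pilot contains at least $n/2$ uniform calls. Both algorithms are therefore no-regret and inherit the minimax rate $O(kn^{-1/d})$ of PRS. On peaks they are much faster. Define
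$$\Psi(n,\eta)=n^{1/3}+\frac{n}{\ln^2(1/\eta)},\qquad\Psi(n,0)=n^{1/3}.$$

**Theorem 4 (Optimal Safe Regret).** *Fix $d$ and $\kappa\ge28\sqrt d$. There are $c_1,c_2,n_1>0$ such that, for all $n\ge n_1$, $\eta\in[0,1/4]$ and $k>0$,*
$$k\,e^{-c_1\Psi(n,\eta)}\ \le\ \inf_{A\ \eta\text{-safe}}\ \sup_{\substack{f\in\mathrm{Lip}(k)\\ \text{with a }\kappa\text{-peak}}}\mathbb E\mathcal R_{A,f}(n)\ \le\ k\,e^{-c_2\Psi(n,\eta)}.$$
*The upper bound is attained by an algorithm that uses only comparisons and does not know $k$.*

For example, at $\eta=n^{-10}$ a budget split cannot divert a single call, yet regret $\exp(-\Theta(n/\ln^2n))$ is attainable.

**Remark 2.** The algorithm is tuned to $\kappa$, but its safety does not depend on this choice being correct. Letting $\kappa$ grow slowly with $n$ removes the tuning. For any sequence $a_n=o(n^{1/3})$, a single $0$-safe method then has expected regret at most $ke^{-a_n}$ on every $f\in\mathrm{Lip}(k)$ with a peak, for all large $n$.

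## 6 Discussion

Theorem 2 is consistent with the no-free-lunch theorem, which concerns algorithms that never repeat a point of a finite domain. PRS samples cells with replacement. Avoiding one repetition gives a tiny advantage on every function whose ranks are unevenly spread over the cells. Validation makes the net cost of adaptivity smaller still.

The results have limits. Safety concerns rank, and Proposition 1 shows that it cannot be extended to regret on all Lipschitz functions. The budget must be known in advance. The test in VPE₀ is designed for a single global peak, unlike the test in VPE. Apart from the leading constant in Corollary 1, the constants are not optimized, and we make no empirical claims.

## 7 Conclusion

An optimizer that knows nothing about its objective can match PRS in expected rank on every function and still converge at rate $\exp(-\Theta(n^{1/3}))$ on well-conditioned peaks. No such optimizer has a better exponent. Tolerating a factor $1+\eta$ buys a number of adaptive calls of order $n/\ln^2(1/\eta)$, and ECP's acceptance region, validated on held-out points, tells us when to spend them.

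## Appendix A: Missing Proofs, Lemmas, and Propositions

### A.1 Preliminaries

We use two Chernoff bounds for a binomial variable $X$ with mean $\nu$. First, $\mathbb P(X\le\nu/2)\le e^{-\nu/8}$. Second, if $\nu\le(1-a)K$ with $0<a<1$, then $\mathbb P(X\ge K)\le e^{-a^2K/2}$.

**Levels.** Give a call of rank $r$ the *level* $T=-\ln(1-r)$. A uniform call has a standard exponential level. Among calls drawn uniformly from sets of positive volume, the better call almost surely has the smaller level. If $T_{\min}$ is the smallest level of a run, then
$$\mathbb EL^\alpha=\alpha\int_0^\infty w(\tau)e^{-\tau}\,\mathbb P(T_{\min}>\tau)\,d\tau,\qquad w(\tau)=(1-e^{-\tau})^{\alpha-1}.\tag{1}$$
For PRS, $\mathbb P(T_{\min}>\tau)=e^{-n\tau}$.

Let $(x,T)$ be a uniform call. For a set $U$ of positive volume, put
$$\rho_U(\tau)=e^\tau\,\mathbb P(T>\tau\mid x\in U).$$
This function is continuous, $\rho_U(0)=1$, and $\rho_U(\tau+r)\le e^r\rho_U(\tau)$ for $r\ge0$.

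**The law of validation.** For $\mu(U)=u$ and $\tau\le t$, write $s=t-\tau$ and define
$$y=e^\tau\,\mathbb P(x\in U,\ \tau<T\le t)=u\big(\rho_U(\tau)-e^{-s}\rho_U(t)\big)\le s,$$
$$W_U(\tau,t)=\frac{N!}{K!\,(N-K-1)!}\;y^Ke^{-(N-K)s}.\tag{2}$$
Condition on all pilot levels exceeding $\tau$, and let $t$ be the level of the pivot. Then $s$ is the $(K+1)$-th smallest of $N$ standard exponentials. Given the retained data, the held-out calls are independent uniform calls conditioned on $\tau<T<t$. They all lie in $U$ with probability $(y/(1-e^{-s}))^K$.

Thus, for fixed $U$, $W_U(\tau,t)\,dt$ is the conditional probability that the pivot level is in $dt$ and $U$ is validated. If $U$ depends on the retained data, we average over its law given $t$. That law does not depend on $\tau$.

**The exchange lemma.** Fix $U$, $t$ and parameters $\beta,\gamma>0$. Put $\Omega(\tau)=e^{-(n+1)\tau}W_U(\tau,t)$. Call a level $\tau\le t$:

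- *balanced* if $|\rho_U(\tau)-1|\le\gamma$;
- *heavy* if $ny\ge\beta K$ and $ns\le100K$, and *light* otherwise.

**Lemma 1 (Exchange).** *Suppose that $0<\sigma<1/3$ and*
$$K\ge1/\sigma,\qquad u(100K+2n\gamma)\le\sigma\beta,\qquad100K(n+1-N)\le\sigma n.\tag{3}$$
*Then every heavy balanced level $\tau_0$ satisfies*
$$\int_{\tau_0}^t\Omega(\tau)\,\mathbf 1\{\tau\text{ unbalanced}\}\,d\tau\ \ge\ (1-3\sigma)\frac\beta n\,\Omega(\tau_0).$$

*Proof.* Let $Y(\tau)=\mathbb P(x\in U,\ \tau<T\le t)$ and $Y_0=Y(\tau_0)$. Heaviness gives $Y_0\ge e^{-\tau_0}\beta K/n$. By (2), $\Omega(\tau)$ is a constant times $e^{-(n+1-N)\tau}Y(\tau)^K$. By (3), the exponential factor on $[\tau_0,t]$ is at least $1-\sigma$ times its value at $\tau_0$.

If $\tau\in[\tau_0,t]$ is balanced, then
$$Y_0-Y(\tau)=ue^{-\tau_0}\big(\rho_U(\tau_0)-e^{-(\tau-\tau_0)}\rho_U(\tau)\big)\le ue^{-\tau_0}\Big(\frac{100K}n+2\gamma\Big)\le\frac{\sigma Y_0}K.$$
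So every $\tau\in[\tau_0,t]$ with $Y(\tau)<(1-\sigma/K)Y_0$ is unbalanced. On this interval, $Y$ decreases to $0$ and is $e^{-\tau_0}$-Lipschitz. The integral of $Y^K$ over the unbalanced levels is therefore at least
$$e^{\tau_0}\frac{(1-\sigma/K)^{K+1}Y_0^{K+1}}{K+1}\ge\frac\beta nY_0^K\Big(\frac K{K+1}-\sigma\Big)\ge(1-2\sigma)\frac\beta nY_0^K.$$
Multiplying by $1-\sigma$ finishes the proof. ∎

**Raised cubes.** Both lower bounds use the following construction. Fix a Lipschitz $f$ and a closed $S$ of volume $v<1$. Choose $J$ disjoint closed cubes of equal size in $\mathcal X\setminus S$. Each has a smaller concentric *core*, again of equal size. We can let $J\to\infty$ while the total core volume $V$ tends to $1-v$.

Let $\psi_j:\mathcal X\to[0,1]$ be Lipschitz, equal to $1$ on core $j$ and to $0$ outside cube $j$. To *raise* cube $j$ to a height $z>f^\star$ is to replace $f$ by $(1-\psi_j)f+\psi_jz$. The resulting function is Lipschitz. For fixed internal randomness, an algorithm follows its run on $f$ until it visits a raised cube.

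### A.2 Proof of Proposition 1

The claim is trivial if $v=\mu(S)=1$, so let $v<1$. Let $Z$ count the calls in $S$ on $f$. Raise each cube independently, with probability $\pi\in(0,1)$, to height $f^\star+R$.

The run on $f$ visits at most $n-Z$ cubes. Averaged over the raised set, the expected regret of $A$ is therefore at least $R\,(\mathbb E(1-\pi)^{n-Z}-(1-\pi)^J)$. The regret of PRS is zero if it hits a raised core, and is at most $R+f^\star-\min f$ otherwise.

Apply the hypothesis, divide by $R$, and let $R\to\infty$ and then $J\to\infty$. This gives
$$\mathbb E(1-\pi)^{n-Z}\le F\big(1-\pi(1-v)\big)^n.$$
With $a=\pi/(1-\pi)$, it follows that
$$a\,\mathbb P(Z\ge1)\le\mathbb E(1+a)^Z\le F(1+av)^n.$$
Take $a=1/(nv)$, or let $a\to\infty$ if $v=0$. ∎

### A.3 Proof of Proposition 2

Split $\mathcal X$ into $j^d$ equal cubes of diameter $r=\sqrt d/j$. With the stated probability, each contains more than $N/(2j^d)\ge K$ pilot points, and hence a retained point. The pivot then has value at least $f^\star-kr$.

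Let $x\in\mathcal A_k$, and let $x_i$ be a retained point in the same cube. Then $f(x_i)\ge f^\star-2kr$, so $f(x)\ge f^\star-3kr$. Thus $\mu(\mathcal A_k)<u$, which gives $k<\hat\varepsilon$ and $\mathcal A_k\subseteq U$.

Each held-out point has value at least that of the pivot, so it lies in $\mathcal A_k$ by the Lipschitz property. This last step is the potential-maximizer argument of Malherbe and Vayatis (2017). ∎

### A.4 Proof of Theorem 1

Put $q=p+m\le(2-16\sigma)n/h^2$, and
$$\theta=\frac{(1+\sigma)h}n,\qquad\gamma=\frac{h^2}{\sigma^2n},\qquad\beta=1-\sigma.$$
We take $h_0$ large throughout. We have $2un\gamma=\sigma/2$, while $Ku$, $K(q+1)/n$, $q\theta$ and $\theta/\gamma$ are all $O_\sigma(1/h)$. Hence (3) holds and $e^\theta\le1+\gamma$.

Discard the calls of $H$, which can only increase the rank. After validation, the probes all exceed level $\tau$ with probability $e^{-q\tau}\Lambda(\tau)$, where
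$$\Lambda(\tau)=\rho_U(\tau)^pe^{m\tau}\le e^{q\tau}.$$
Without validation, the $q$ remaining calls do so with probability $e^{-q\tau}$. By (1) and (2),
$$\mathbb EL-\frac1{n+1}\le\int_0^\infty\mathbb E_{U\mid t}\int_0^t\Omega(\tau)\big(\Lambda(\tau)-1\big)\,d\tau\,dt.$$

Write $\Lambda-1=\Lambda\mathbf 1\{\tau>\theta\}+G$. Since $(N+1)\theta\ge(1+\sigma/2)h$, the first term contributes at most
$$\int_\theta^\infty e^{-(N+1)\tau}d\tau\le\frac{e^{-h}}{2(n+1)}.$$
The second term satisfies
$$G(\tau)\le(1+\sigma)q\tau\,\mathbf 1\{\tau\le\theta\}\le1.\tag{4}$$

*Unbalanced levels.* If $\tau>\theta$, then $G=-1$. If $\tau\le\theta$ is unbalanced, then $\rho_U(\tau)\le e^\theta\le1+\gamma$ forces $\rho_U(\tau)<1-\gamma$. Since $p\gamma\ge1/\sigma$, we get $\Lambda\le e^{-1/\sigma}e^{m\theta}\le\sigma$. Thus $G\le-(1-\sigma)$ at every unbalanced level.

*Heavy balanced levels.* Fix $(t,U)$, and let $\Gamma$ be the integral of $\Omega$ over the unbalanced levels. By Lemma 1 and (4), the heavy balanced levels contribute at most
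$$\frac{n\Gamma}{(1-3\sigma)(1-\sigma)}\cdot\frac{(1+\sigma)q\theta^2}2\le\frac{(1+\sigma)^3(1-8\sigma)}{(1-3\sigma)(1-\sigma)}\,\Gamma\le(1-\sigma)\Gamma.$$
The unbalanced levels cancel this contribution.

*Light balanced levels.* Condition on all pilot levels exceeding $\tau$. The Chernoff bounds give
$$\mathbb P(ns>100K)\le e^{-K},\qquad\mathbb P\big(n(1-e^{-s})<(1-\sigma/2)K\big)\le e^{-\sigma^2K/8}.$$
Outside these two events, if $\tau$ is light, then validation has conditional probability at most
$$\Big(\frac{1-\sigma}{1-\sigma/2}\Big)^K\le e^{-\sigma K/2}.$$
So the probability that $U$ is validated and $\tau$ is light is at most $3e^{-2h}$. Since $G\le1$, these levels contribute at most $3e^{-2h}/(n+1)\le e^{-h}/(2(n+1))$.

Adding the contributions gives $\mathbb EL\le(1+e^{-h})/(n+1)$. ∎

### A.5 Proof of Theorem 2

Put $q=p+m\le3cn/h^2$, and
$$\theta=\frac{24h}n,\qquad\gamma=\frac{2h^2}{cn},\qquad\sigma=\frac16,\qquad\beta=\frac1{100}.$$
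For $n\ge n_0(d)$, condition (3) holds, there are at most $n$ blocks, and
$$K\le5h,\quad gq\le n/8,\quad gq\theta\le1,\quad N-K\ge0.9n,\quad10u\le e^{-3},\quad e^\theta\le1+\gamma.$$
We also have $n\le e^h$ and $M\le e^h$.

With $C$ ranging over the cells and $w$ as in (1), define
$$\delta(\tau)=\max_C|\rho_C(\tau)-1|,\qquad\Delta(\tau)=\ln\max_C\rho_C(\tau),$$
$$\omega(\tau)=w(\tau)e^{-(n+1)\tau},\qquad I=\int_0^\infty\omega\,\delta^2\,d\tau<\infty.$$
The $\rho_C$ average to $1$. Hence $0\le\Delta\le\delta$, $\Delta(0)=0$, and $\Delta(\tau+r)\le\Delta(\tau)+r$. For $0<\tau\le\tau'$, concavity of $1-e^{-\tau}$ gives
$$\frac{w(\tau')}{w(\tau)}\le\Big(\frac{\tau'}\tau\Big)^h,\qquad\frac{w(\tau)}{w(\tau')}\le\Big(\frac{\tau'}\tau\Big)^{1-1/n}.\tag{5}$$

Suppose that block $U$ is validated and the pivot level is $t$. Let $e^{-q\tau}\Lambda_U(\tau,t)$ be the probability that the $q$ resulting calls all exceed level $\tau$. Then
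$$\Lambda_U\le\rho_U(\tau)^pe^{m\Delta(\tau)}\le e^{q\Delta(\tau)}.\tag{6}$$

**Step 1: the gain from line 1.** The two calls in distinct cells both exceed $\tau$ with probability
$$e^{-2\tau}\Big(1-\frac{\sum_C(\rho_C-1)^2}{M(M-1)}\Big)\le e^{-2\tau}\Big(1-\frac{\delta^2}{M^2}\Big).$$
Given the pilot, this pair and the $2^d$ groups of calls in line 3 are independent. Apply $a_1\cdots a_g\le\frac1g\sum_ia_i^g$ to their probabilities of exceeding $\tau$, each divided by its value under uniform sampling. This gives
$$g\big(e^{n\tau}\mathbb P(T_{\min}>\tau)-1\big)\le-\frac{\delta(\tau)^2}{M^2}+\int_\tau^\infty\sum_UW_U(\Lambda_U^g-1)\,dt,$$
where the sum is over all blocks. By (1), it suffices to prove
$$\int_0^\infty\omega(\tau)\int_\tau^\infty\sum_UW_U(\Lambda_U^g-1)\,dt\,d\tau\le\frac I{M^2}.\tag{7}$$
Write $\Lambda_U^g-1=\Lambda_U^g\mathbf 1\{\Delta(\tau)>\theta\}+G_U$.

**Step 2: levels with $\Delta>\theta$.** We have $\int\sum_UW_U\,dt\le2^d$. By (6), the first term contributes at most $2^d\int_{\Delta>\theta}\omega e^{n\Delta/8}$ to (7).

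Suppose that $j\theta<\Delta(\tau)\le(j+1)\theta$ for an integer $j\ge1$, and put $\tau'=\tau-(j-\frac12)\theta$. Then $\tau'\ge\theta/2$, $\delta(\tau')\ge\Delta(\tau')\ge\theta/2$, and $\tau/\tau'\le2j$. By (5),
$$\omega(\tau)e^{n\Delta(\tau)/8}\le(2j)^he^{-(j-1/2)n\theta+(j+1)n\theta/8}\,\omega(\tau')\le e^{-5jh}\,\frac4{\theta^2}\,\omega(\tau')\delta(\tau')^2.$$
Integrating and summing over $j$ bounds the contribution by $2^dn^2e^{-5h}I\le I/(2M^2)$.

**Step 3: unbalanced and heavy levels.** By (6) and $gq\theta\le1$,
$$G_U\le2gq\min\{\Delta(\tau),\theta\}.\tag{8}$$
At an unbalanced level, $G_U\le-1/2$. Indeed, $G_U=-1$ if $\Delta>\theta$. Otherwise $\rho_U\le e^\theta\le1+\gamma$, so $\rho_U<1-\gamma$, and (6) gives $\Lambda_U\le e^{-2+m\theta}\le e^{-1}$.

Fix $(t,U)$, and let $\Gamma$ be the integral of $w\Omega$ over the unbalanced levels. At a heavy balanced $\tau$, Lemma 1 and (5) give $w(\tau)\Omega(\tau)\le200n(t/\tau)\Gamma$. Since $\Delta(\tau)\le\tau$, we also have
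$$\frac t\tau\min\{\Delta(\tau),\theta\}\le\theta+s\le\frac{524h}n.$$
Heavy levels lie in an interval of length $500h/n$. The positive part of $G_U$ on heavy balanced levels therefore contributes at most
$$200n\Gamma\cdot2gq\cdot\frac{524h}n\cdot\frac{500h}n\le\frac\Gamma2.$$
The unbalanced levels cancel this contribution.

Call a pair $(\tau,t)$ *near* if $\delta(\tau)+\delta(t)\le1/n$, and *far* otherwise. Since $\gamma>1/n$, unbalanced levels occur only in far pairs. It remains to treat the light balanced terms of far pairs and all terms of near pairs. Put
$$D=\delta(\tau)+\delta(t)+\int_\tau^t\delta.$$
Steps 4 and 5 show that, for each pair, the sum of the remaining terms $W_UG_U$ is at most
$$n^6Me^{-3K}e^{-0.8ns}\,\delta(\tau)D.\tag{9}$$

**Step 4: light terms of far pairs.** By (2), $W_U\le n(ny)^Ke^{-0.9ns}/K!$. There are two cases.

- If $ny<K/100$, then $(ny)^K/K!\le(e/100)^K\le e^{-3K}$.
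- If $ns>100K$, then $(ny)^K/K!\le(ens/K)^K\le e^{ns/10-3K}$.

In both cases $W_U\le ne^{-3K}e^{-0.8ns}$. Since $D>1/n$, inequality (8) gives $G_U\le n\delta(\tau)\le n^2\delta(\tau)D$. Summing over the blocks gives (9).

**Step 5: near pairs.** Here $G_U=\Lambda_U^g-1$. We show that the terms of first order in $\delta$ cancel.

Let $C_1,\dots,C_q$ be the cells of the probes and the local-search calls. Consider two simulations of these calls.

- Under $\tilde{\mathbb P}_U$, a call in cell $C$ receives a level drawn from the law of that cell, conditioned to exceed $\tau$.
- Under $\mathbb P_U^0$, each call receives $\tau$ plus an independent standard exponential, whatever its cell.

Then $\Lambda_U=\tilde{\mathbb E}_U\prod_i\rho_{C_i}(\tau)$. Taking $g$ independent copies writes $\Lambda_U^g$ as the expectation of a product of $gq$ factors, each within $\delta(\tau)\le1/n$ of $1$. Hence
$$|G_U|\le n\delta(\tau),\qquad\Big|G_U-g\sum_i\tilde{\mathbb E}_U\big[\rho_{C_i}(\tau)-1\big]\Big|\le n^2\delta(\tau)^2.\tag{10}$$

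Under $\mathbb P_U^0$, the index of the starting probe and all offsets are independent of the probe cells, and their law does not depend on $U$. Averaged over the blocks of a partition, each $C_i$ is therefore uniform over all cells. Thus
$$\sum_U\mathbb E_U^0\big[\rho_{C_i}(\tau)-1\big]=0.\tag{11}$$

We now couple the two simulations. The conditional survival function of cell $C$ is $\Phi_C(z)=e^{-(z-\tau)}\rho_C(z)/\rho_C(\tau)$ for $z\ge\tau$, so
$$\big|\Phi_C(z)-e^{-(z-\tau)}\big|\le2\big(\delta(z)+\delta(\tau)\big).\tag{12}$$
Use the same probe cells, the same internal randomness and the same independent uniform variables $V_1,\dots,V_q$. Let $T_C(V)=\inf\{z\ge\tau:\Phi_C(z)\le V\}$. Call $i$ receives level $T_{C_i}(V_i)$ in the first simulation and $\tau-\ln V_i$ in the second. Define
$$\chi(V)=2\sum_C\big(\delta(\tau)+\delta(T_C(V))\big)\mathbf 1\{T_C(V)<t\}.$$
The densities of the variables $T_C(V)$ sum to at most $2M$, so $\mathbb E\chi(V)\le4MD$. Outside an event of probability at most $4qD+16q^2MD\le n^2MD$, we have
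$$|V_i-e^{-s}|>2D\quad\text{for all }i,\qquad|V_i-V_j|>2\chi(V_i)\quad\text{for all }i\ne j.$$
By (12), the first condition ensures that the same calls beat the pivot in both simulations, whatever their cells. For such a call, $e^{-(T_{C_i}(V_i)-\tau)}$ is within $\chi(V_i)$ of $V_i$. The second condition then ensures that these calls have the same order in both simulations. The local search therefore chooses the same cells in both.

Combining the coupling with (10) and (11) gives
$$\Big|\sum_UG_U\Big|\le2n^4M\delta(\tau)D.$$

It remains to compare the weights. Let $W^0$ be the value of (2) at $y^0=u(1-e^{-s})$. For every block, $|y-y^0|\le uD$, and both $y$ and $y^0$ are at most $\bar y=u(s+1/n)$. Put
$$\bar W=\frac{n(n\bar y)^K}{K!}e^{-0.9ns}\le n(10u)^Ke^{(ns+1)/10}e^{-0.9ns}\le2ne^{-3K}e^{-0.8ns}.$$
Then $W^0\le\bar W$ and $|W_U-W^0|\le(K/\bar y)\bar WuD\le n^2\bar WD$. Therefore
$$\sum_UW_UG_U\le W^0\Big|\sum_UG_U\Big|+\sum_U|W_U-W^0|\,|G_U|\le3n^4M\bar W\delta(\tau)D,$$
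which gives (9).

**Step 6: integration.** By Fubini's theorem,
$$\int_0^\infty e^{-0.8ns}D\,ds\le\delta(\tau)+2\int_0^\infty e^{-0.8nr}\delta(\tau+r)\,dr.$$
Let $\varphi=\sqrt\omega\,\delta$, so that $\|\varphi\|_2^2=I$, and let $b=(1-1/n)/2$. By (5), for $n\ge9$,
$$e^{-0.8nr}\sqrt{\frac{\omega(\tau)}{\omega(\tau+r)}}\le e^{-0.3nr+r/2}\Big(1+\frac r\tau\Big)^b\le e^{-r}\big(1+\tau^{-b}\mathbf 1\{\tau<1\}\big).$$
Cauchy–Schwarz gives
$$\int_0^\infty\varphi(\tau)\varphi(\tau+r)\,d\tau\le I,\qquad\int_0^1\varphi(\tau)\tau^{-b}d\tau\le\sqrt{nI},\qquad\int_0^\infty\varphi(\tau+r)e^{-r}dr\le\sqrt I.$$
So (9) contributes to (7) at most
$$n^6Me^{-3K}(3+2\sqrt n)I\le e^{-4h}I\le\frac I{2M^2}.$$
Together with Steps 2 and 3, this proves (7). ∎

### A.6 Proof of Theorem 3 and Corollary 1

Use the cubes of Section A.1 and give them independent uniform labels $\lambda_j\in[0,1]$. Fix $\pi\in(0,1)$. Whenever $\lambda_j\le\pi$, raise cube $j$ to height $f^\star+2-\lambda_j$. Run $A$ on the resulting function.

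Let $X$ be the minimum of $\pi$ and the labels of the visited cubes. Every core with label below $X$ beats every call. Hence $L\ge V\cdot\#\{j:\lambda_j<X\}/J$. By the Glivenko–Cantelli theorem and the hypothesis, as $J\to\infty$,
$$\mathbb EX\le\frac{1+\eta}{(1-v)(n+1)}+o(1)=\frac{1+\zeta}{n+1}+o(1).$$

Now assign a label to each call. A call that enters a new cube receives the label of that cube. Any other call receives a fresh uniform *dummy* label. These $n$ labels are independent and uniform. If $X_0$ is the minimum of $\pi$ and all of them, then $X_0\le X$ and
$$\mathbb EX_0=\frac{1-(1-\pi)^{n+1}}{n+1}.$$

Fix the internal randomness of $A$. Its run on $f$ has at least $Z$ calls with dummy labels. Consider the event that one given dummy label of this run is at most $\pi$, and that its other $n-1$ labels exceed $\pi$. On this event the actual run equals the run on $f$, and $X-X_0$ is $\pi$ minus that dummy label. These events are disjoint, so
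$$\mathbb E(X-X_0)\ge\mathbb EZ\cdot(1-\pi)^{n-1}\frac{\pi^2}2.$$
Combining the three displays and letting $J\to\infty$ gives
$$\mathbb EZ\le\frac2{n+1}\Big(\frac{1-\pi}\pi\Big)^2\Big(1+\frac\zeta{(1-\pi)^{n+1}}\Big).$$
Take $1-\pi=e^{-b/(n+1)}$, so that $(1-\pi)/\pi\le(n+1)/b$. This proves the first bound of Theorem 3. The second is the case $b=\ln(1/\zeta)$.

For Corollary 1(a), apply Theorem 1 and Proposition 2 with $h=\sqrt{(2-18\sigma)/\phi}$, and let $\sigma\to0$ slowly with $\phi$.

For Corollary 1(b), let $H$ repeat one fixed point, and let $S$ consist of that point. Suppose that $\eta\le e^{-h}$ with $h>1$. Theorem 3 with $b=h-\ln h$ gives $\phi\le2(1+1/h)/(h-\ln h)^2$. For any fixed $\sigma>0$ and small $\phi$, this fails at $h=(1+\sigma)\sqrt{2/\phi}$. ∎

### A.7 Proof of Theorem 4

By scaling, take $k=1$. Implicit constants depend only on $d$ and $\kappa$.

**Upper bound.** Let $a=a(d,\kappa)\in(0,1)$ be small.

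- If $\ln(1/\eta)\ge an^{1/3}$, which includes $\eta=0$, use VPE₀ with $h=an^{1/3}$ and $m=\lfloor cn/h^2\rfloor$.
- Otherwise, use VPE with $\sigma=1/20$, $h=\max\{h_0,\ln(1/\eta)\}$ and $m=\lfloor n/h^2\rfloor$. Take for $U$ the cube of volume $u$ centered at the pivot, modulo $1$.

Both choices are $\eta$-safe, by Theorems 1 and 2. In both, $u\asymp h^{-2}$ and $K\asymp h$ with constants independent of $a$, and $h\le an^{1/3}$. Moreover $n/h^2=\Omega(\Psi)$, and $h=\Omega(\Psi)$ in the first case.

*Validation.* Let $r=u^{1/d}/(5\kappa)$. The points of $\mathcal X$ within $r$ of $x^\star$ have volume at least $u/(5\kappa\sqrt d)^d$. For small $a$, this set contains more than $K$ pilot points with probability $1-e^{-\Omega(n/h^2)}$.

On this event, by the peak property, every point with value at least that of the pivot lies within $\kappa r$ of $x^\star$. These points form a set of diameter less than $u^{1/d}/2$. This set lies in some block in the first case, and in $U$ in the second. So validation succeeds.

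For VPE₀ we also need a probe that beats the pivot. The pivot has rank at least $K/(2n)$ with probability at least $1-e^{-K/8}$. Each probe in the block just found then beats it with probability at least $K/(2nu)$. Since $p\ge nu$, all probes fail with probability at most $e^{-K/2}$.

*Refinement.* We use a pattern search in the style of Hooke and Jeeves (1961). For VPE, use cells of side $1/Q$ with $Q=2^m$. Let $b$ be the smallest power of two with $b\ge2\kappa\sqrt d$. The *incumbent* is the best of the probes and the search's earlier calls. At stage $j=0,1,\dots$, evaluate a uniform point in each cell whose offset from the incumbent's cell lies in $2^{-j}\{-b,\dots,b\}^d$. This fits Definition 5, because the incumbent is identified correctly once a probe beats the pivot.

We claim that the incumbent is within $b2^{-j}$ of $x^\star$ at the start of stage $j$. This is clear for $j=0$. Assume it at a stage with $2^{-j}\ge1/Q$. Take the offset from the incumbent's cell to the cell of $x^\star$, and round each coordinate toward zero to a multiple of $2^{-j}$. The resulting cell is evaluated, and all its points are within $\sqrt d\,2^{-j}$ of $x^\star$. By the peak property, the next incumbent is within $\kappa\sqrt d\,2^{-j}\le b2^{-j-1}$ of $x^\star$.

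The search completes $\min\{\lfloor m/(2b+1)^d\rfloor,\log_2Q\}=\Omega(\Psi)$ stages. The regret is thus $e^{-\Omega(\Psi)}$ with probability $1-e^{-\Omega(\Psi)}$, and it is always at most $\sqrt d$. This proves the upper bound.

**Lower bound.** Construct random nested closed cubes $S_j$ of side $\ell_j=8^{-j}$, starting from $S_0=\mathcal X$. Inside the concentric cube of side $\ell_j/2$ in $S_j$, fix two disjoint cubes of side $\ell_{j+1}$. Choose $S_{j+1}$ uniformly between them. Put
$$f(x)=\sum_{j\ge0}\min\big\{\ell_j/4,\ \mathrm{dist}_\infty(x,\mathbb R^d\setminus S_j)\big\}.$$
The terms vary on regions with disjoint interiors, so $f\in\mathrm{Lip}(1)$. Its maximizer $x^\star$ is the common point of the cubes. For $x\in S_j\setminus S_{j+1}$,
$$f^\star-f(x)\ge\frac{\ell_j}{28}\ge\frac{\|x-x^\star\|}{28\sqrt d}.$$
Together with $f^\star-f(x)\le\|x-x^\star\|$, this shows that $f$ has a $28\sqrt d$-peak.

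Let $A$ be $\eta$-safe. Let $\nu_i$ be the first index $j$ such that $S_j$ contains none of $x_1,\dots,x_i$, with $\nu_0=0$. Let $\mathcal F_i$ be generated by the internal randomness of $A$ and by $S_0,\dots,S_{\nu_i}$. These data determine the first $i$ values and the point $x_{i+1}$. Given them, the later choices of cubes remain independent and uniform.

Fix $j\ge1$. The increment $(\nu_{i+1}-j)_+-(\nu_i-j)_+$ counts the indices $l\ge\max\{j,\nu_i\}$ with $x_{i+1}\in S_l$. Given $\mathcal F_i$, the probability of this event at least halves when $l$ increases by one. The expected increment is therefore at most $2\,\mathbb P(x_{i+1}\in S_j)$.

Sum over $i$, and apply Theorem 3 to each realization of $f$ with $S=S_j$. This gives
$$\mathbb E\nu_n\le j+\frac{8(n+1)}{\ln^2(1/\zeta_j)},\qquad\zeta_j=\frac{\eta+8^{-jd}}{1-8^{-jd}}.$$
Since $\eta\le1/4$, we have $\ln(1/\zeta_j)=\Omega(\min\{j,\ln(1/\eta)\})$. Taking $j=\lceil n^{1/3}\rceil$ gives $\mathbb E\nu_n=O(\Psi)$.

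The regret is at least $8^{-\nu_n}/4$. By Jensen's inequality, its expectation over $f$ and $A$ is at least $e^{-O(\Psi)}$. Some realization of $f$ attains this bound. ∎
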